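# AN APPROXIMATE INTERSECTION THEOREM FOR ORDERED POLYMATROIDS ON ARBITRARY ORDERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Faigle and Kern extended Edmonds' polymatroid intersection theorem to ordered polymatroids on rooted forests. We prove that the theorem holds up to a factor 2 on every finite partial order, for any two integer-valued monotone submodular rank functions and any non-negative weights. An integral point within this factor can be found in polynomial time from value oracles.

The constant 2 is the best possible bound on the integrality gap. It is also the best possible approximation ratio, provided that the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 1. INTRODUCTION AND NOTATIONS

Faigle and Kern [3, 4] studied linear programs whose constraints are indexed by the ideals of a finite poset $P=(E,\le)$, $|E|=n$. Their intersection problem is

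$$
\max\ c\cdot x\quad\text{subject to}\quad x\ge 0,\quad x(A^+)\le f(A),\quad x(A^+)\le g(A)\quad (A\in\mathcal A). \tag{1}
$$

Here $\mathcal A$ is the family of all ideals (down-sets) of $P$, and $A^+$ is the set of maximal elements of $A$. We write $x(S)=\sum_{e\in S}x_e$, and we always assume $c\ge0$.

By a *rank function* we mean a map $f:\mathcal A\to\mathbb Z$ with $f(\emptyset)=0$ which is submodular,
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B),$$
and monotone in the sense of Krüger [11],
$$A^+\subseteq B^+\implies f(A)\le f(B). \tag{2}$$
Condition (2) is weaker than monotonicity under inclusion of ideals. The *ordered polymatroid* of $f$ is
$$\mathbb P_+(f)=\{x\in\mathbb R^E_+ : x(A^+)\le f(A)\text{ for all }A\in\mathcal A\}.$$
Let $\hat f(c)$ be the maximum of $c\cdot x$ over $\mathbb P_+(f)$. For $X\subseteq E$, let $c_X$ agree with $c$ on $X$ and vanish elsewhere.

For two rank functions $f,g$ on $P$, let $\nu^*$ be the optimal value of (1), let $\nu$ be the optimum over integral $x$, and put
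$$\tau=\min_{X\subseteq E}\ \bigl(\hat f(c_X)+\hat g(c_{E\setminus X})\bigr).$$
Clearly $\nu\le\nu^*\le\tau$.

A single ordered polymatroid is well understood. Krüger [11] identified its vertices with the greedy vectors on chain orders and rooted forests. The greedy algorithm is valid on all orders [4, 12], and Fujishige [5] showed that these polyhedra are submodular flow polyhedra.

For two rank functions, Edmonds [2] proved $\nu=\nu^*$ when $P$ is an antichain. Faigle and Kern [4] extended this to rooted forests, that is, to orders in which no element has two upper neighbours. On a general order one has to intersect two submodular flow systems. Abdi, Cornuéjols and Zambelli [1] give sufficient conditions for such an intersection to be integral, but we shall see that (1) need not be. We know of no earlier bound on $\nu^*/\nu$ that is independent of $P$.

We determine the best such bound. Theorem 1 shows that
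$$\nu\le\nu^*\le\tau\le2\nu$$
for every finite order and every pair of rank functions, and it gives a polynomial 2-approximation. Theorem 2 shows that $\nu^*/\nu$ can be arbitrarily close to 2, and gives a matching conditional hardness result. Without (2) the ratio is unbounded even on chain orders.

The proof regards points of $\mathbb P_+(f)$ and $\mathbb P_+(g)$ as a red and a blue flow in the Hasse diagram. We pair off the two flows wherever they meet, so that unpaired flow of at most one colour leaves each element. Once this colour has been fixed at every element, Edmonds' theorem can be applied. To apply it we must first extend $f$ and $g$ to certain sets that are not ideals.

## 2. EXTENSION OF RANK FUNCTIONS TO A FOREST

Add a greatest element $\top$ to $P$. Let $H$ be the digraph with an arc $(u,v)$ whenever $v$ is an upper neighbour of $u$.

For $u\in E$, let $d(u)$ be the first vertex after $u$ that lies on every directed path from $u$ to $\top$. The vertices lying on all these paths are $u,d(u),d^2(u),\dots,\top$. Thus $d$ defines a tree, known in the analysis of flow graphs as the post-dominator tree (cf. [13]). For $e\in E$, its subtree at $e$ is
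$$D(e)=\{u\in E:\ \text{every path from $u$ to $\top$ contains }e\}.$$

Let $\mathcal D$ be the family of sets $S\subseteq E$ such that $d(u)\in S$ implies $u\in S$. Then $\mathcal A\subseteq\mathcal D$. Each $S\in\mathcal D$ is the disjoint union of the sets $D(e)$ with $e\in S$ and $d(e)\notin S$. We shall use two simple facts.

**(D1)** If $(u,v)$ is an arc and $d(u)\ne\top$, then $v\in D(d(u))$. Hence every arc leaving $D(e)$ has tail $e$.

**(D2)** If $z\in\mathbb R^E$ and $w:E\cup\{\top\}\to\mathbb R$ satisfies $w(\top)=0$, then
$$w\cdot z=\sum_{e\in E}z(D(e))\,\bigl(w(e)-w(d(e))\bigr).$$

For (D1), prefix $u$ to an arbitrary path from $v$ to $\top$. For (D2), note that the coefficient of $z_u$ on the right telescopes.

Put $U(e)=\{v\in E:v>e\}$ and $O(e)=E\setminus(D(e)\cup U(e))$. By (D1), $O(e)$ is an ideal. So is $O(e)\cup D(e)=E\setminus U(e)$.

**Lemma 1.** *Every rank function satisfies $f(O(e))\le f(O(e)\cup D(e))$ for all $e\in E$.*

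*Proof.* Let $u$ be maximal in $O(e)$, and suppose that $u$ lies below an element of $D(e)$. Then $u<e$, so no upper neighbour of $u$ lies in $U(e)\cup\{\top\}$. All upper neighbours of $u$ therefore lie in $D(e)$. This gives $u\in D(e)$, a contradiction. Hence $O(e)^+\subseteq(O(e)\cup D(e))^+$, and (2) applies. ◇

For $X\subseteq E$ define
$$\mathcal A(X)=\{S\in\mathcal D:\ \text{every arc of $H$ entering $S$ has its tail in }X\}.$$
This family is closed under union and intersection. We have $\mathcal A(\emptyset)=\mathcal A$ and $\mathcal A(E)=\mathcal D$.

**Lemma 2.** *Every rank function $f$ extends to a submodular function $\tilde f:\mathcal D\to\mathbb Z$ such that*
$$\tilde f(S\setminus D(e))\le\tilde f(S)\qquad\text{whenever } S\in\mathcal D,\ e\in S,\ d(e)\notin S. \tag{3}$$
*A value of $\tilde f$ can be computed in polynomial time, as a signed sum of at most $2n+1$ values of $f$.*

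*Proof.* Take a linear extension $p_1,\dots,p_n$ of $P$ and put $\mathcal A_i=\mathcal A(\{p_1,\dots,p_i\})$. We construct successive integer-valued submodular extensions $f_i$ of $f_0=f$ to $\mathcal A_i$, with the property
$$f_i(S\setminus D(e))\le f_i(S)\qquad\text{whenever } e\in S\text{ and } S,\ S\setminus D(e)\in\mathcal A_i. \tag{4}$$
Then $\tilde f=f_n$ satisfies (3).

For $i=0$, the ideal $S\setminus D(e)$ does not contain $e$, so it lies in $O(e)$. Hence
$$f(S)+f(O(e))\ge f(O(e)\cup D(e))+f(S\setminus D(e)),$$
and (4) follows from Lemma 1.

*Definition of $f_i$.* Let $i\ge1$. Write $F=f_{i-1}$, $t=p_i$, $T=D(t)$, $U=U(t)$ and $O=O(t)$.

All elements above $t$ come after $t$ in the linear extension. So a set $S\in\mathcal A_i$ belongs to $\mathcal A_{i-1}$ exactly if $T\subseteq S$ or $S\cap U=\emptyset$. All elements below $t$ come before $t$. So every $Z\in\mathcal D$ with $Z\subseteq T$ belongs to $\mathcal A_{i-1}$. For such $Z$ put
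$$\rho(Z)=F(O\cup Z)-F(O)\quad\text{if } Z\ne T,\qquad \rho(T)=0.$$
Here $Z\neq T$ is equivalent to $t\notin Z$. The sets $Z\ne T$ are therefore closed under union, and $\rho$ is submodular. Consequently
$$G(S)=F(S\cup T)+\rho(S\cap T)$$
is submodular on $\mathcal A_i$. Define
$$f_i(S)=\begin{cases}F(S)&\text{if }S\cap U=\emptyset,\\ G(S)&\text{otherwise.}\end{cases}$$
Since $G(S)=F(S)$ whenever $T\subseteq S$, the function $f_i$ extends $F$.

We also have $f_i\le G$ everywhere. Indeed, let $S\cap U=\emptyset$ and $Z=S\cap T\ne T$. Submodularity and Lemma 1 give
$$F(S\cup T)+F(O\cup Z)\ge F(O\cup T)+F(S)\ge F(O)+F(S).$$

*Submodularity.* Let $S,S'\in\mathcal A_i$. If both lie in $\mathcal A_{i-1}$, use the submodularity of $F$. If $f_i=G$ on both, use the submodularity of $G$ and the inequality $f_i\le G$.

Up to symmetry, one case remains: $S$ meets $U$, $S'$ does not, and neither contains $t$. Put $Z=S\cap T$, $Z'=S'\cap T$ and $S''=(S\cup T)\cap S'$. Then
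$$
\begin{aligned}
F(S\cup T)+F(S')&\ge F(S\cup S'\cup T)+F(S''),\\
F(S'')+F(O\cup Z)&\ge F(O\cup Z\cup Z')+F(S\cap S').
\end{aligned}
$$
Adding these and subtracting $F(O)$ gives $G(S)+F(S')\ge G(S\cup S')+F(S\cap S')$, as required.

*Property (4).* Let $S^-=S\setminus D(e)$. If $S\cap U=\emptyset$, both $S$ and $S^-$ lie in $\mathcal A_{i-1}$. The same holds if $T\subsetneq D(e)$: then $T\subseteq S$, and $S^-$ contains no upper neighbour of $t$ by (D1). In these cases (4) holds by induction.

Otherwise $f_i(S)=G(S)$, and it suffices to show $G(S^-)\le G(S)$. There are three possibilities.

- If $D(e)\cap T=\emptyset$, apply (4) for $F$ to $S\cup T$.
- If $e=t$, use $\rho(T)=\rho(\emptyset)=0$.
- If $D(e)\subsetneq T$, then $t\notin S^-$, because $S^-\in\mathcal D$ and $e\notin S^-$. Thus $t\notin S$, and we apply (4) for $F$ to $O\cup(S\cap T)$.

*Computation.* Evaluating $f_i(S)$ needs just the value $F(S)$, unless $t\notin S$ and $S$ meets $U$. In that case it needs the oracle value $f(O)$ and the values of $F$ at $S\cup T$ and $O\cup(S\cap T)$. Among $p_1,\dots,p_{i-1}$, the elements missing from these two sets partition those missing from $S$. By induction, the recursion for $f_i(S)$ branches at most $|\{p_1,\dots,p_i\}\setminus S|$ times. ◇

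## 3. FEASIBILITY OF GREEDY FLOWS

For a real function $\varphi$ on the arcs of $H$ and $e\in E$, put
$$\varphi[e]=\sum_{v}\varphi(e,v),\qquad \partial\varphi_e=\varphi[e]-\sum_u\varphi(u,e).$$
Define
$$\Phi(f)=\{\varphi\ge0:\ \partial\varphi(S)\le\tilde f(S)\ \ (S\in\mathcal D),\quad \partial\varphi(D(e))\ge0\ \ (e\in E)\}.$$

Let $h(e)$ be the largest total $c$-weight of the vertices on a path from $e$ to $\top$, where $\top$ has weight 0. The next lemma puts the greedy algorithm of [3, 4, 11] into the form we need. A representation by flows was first given in [5].

**Lemma 3.** *For a rank function $f$, the set $\Phi(f)$ is a non-empty polytope, and*
$$\mathbb P_+(f)=\{y\ge0:\ \text{there is }\varphi\in\Phi(f)\text{ with }y_e\le\varphi[e]\text{ for all }e\}.$$

*Proof.* Let $\varphi\in\Phi(f)$ and $A\in\mathcal A$. No arc enters $A$, and every arc with tail in $A^+$ leaves $A$. Hence
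$$\sum_{e\in A^+}\varphi[e]\le\partial\varphi(A)\le f(A).$$
This proves the inclusion $\supseteq$ and shows that $\Phi(f)$ is bounded. Both sides of the asserted equation are convex, compact and closed downwards in $\mathbb R_+^E$. It therefore suffices to find, for each $c\ge0$, some $\varphi\in\Phi(f)$ with $\sum_e c_e\varphi[e]\ge\hat f(c)$.

Choose a linear extension with $h(p_1)\ge\dots\ge h(p_n)$. Put $p_{n+1}=\top$, $A_i=\{p_1,\dots,p_i\}$ and
$$z_{p_i}=f(A_i)-f(A_{i-1}).$$
For $p_i\in S\in\mathcal D$, submodularity gives $z_{p_i}\le\tilde f(S\cap A_i)-\tilde f(S\cap A_{i-1})$. Hence $z(S)\le\tilde f(S)$.

For $p_i\in D(e)$ we have $A_i\subseteq O(e)\cup D(e)$, and submodularity gives $z_{p_i}\ge f(O(e)\cup A_i)-f(O(e)\cup A_{i-1})$. Summing and using Lemma 1, we obtain $z(D(e))\ge0$. It follows that $z(S)\ge0$ for all $S\in\mathcal D$.

Let $\sigma(u)$ be the earliest upper neighbour of $u$ in the linear extension, so that $h(u)-h(\sigma(u))=c_u$. Let $S_e$ be the set of those $u$ for which the path $u,\sigma(u),\sigma^2(u),\dots$ contains $e$. This path passes through $d(u)$, so $S_e\in\mathcal D$. Put $\varphi(e,\sigma(e))=z(S_e)$, and let $\varphi$ vanish on all other arcs. Then $\varphi\ge0$ and $\partial\varphi=z$, so $\varphi\in\Phi(f)$.

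Finally, put $\eta_i=h(p_i)-h(p_{i+1})\ge0$. We have $u\in A_i^+$ exactly if $u\in A_i$ and $\sigma(u)\notin A_i$. Therefore
$$\sum_{i:\,u\in A_i^+}\eta_i=c_u\quad(u\in E),\qquad \sum_i\eta_if(A_i)=h\cdot z=\sum_e c_e\varphi[e]. \tag{5}$$
Every $y\in\mathbb P_+(f)$ thus satisfies $c\cdot y=\sum_i\eta_i\,y(A_i^+)\le\sum_e c_e\varphi[e]$. ◇

## 4. MAIN RESULT

Fix rank functions $f,g$ and weights $c\ge0$. In algorithmic statements $c$ is rational, and $f,g$ are given by value oracles. Polynomial time refers to $n$, the encoding length of $c$, and the encoding length of the largest value of $f$ and $g$.

We use two standard results.

- *Edmonds' theorem* ([2]; see [15, Chapter 49]). For $j=1,2$, let $\mathcal F_j\subseteq2^E$ contain $\emptyset$ and $E$ and be closed under union and intersection. Let $f_j:\mathcal F_j\to\mathbb Z$ be submodular with $f_j(\emptyset)=0$. Then every non-empty face of $\{z: z(S)\le f_j(S)\text{ for } S\in\mathcal F_j,\ j=1,2\}$ contains an integral point.
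- *Optimization by separation* [6, Chapters 6 and 10]. A submodular function can be minimized in polynomial time on a family defined by implications $v\in S\Rightarrow u\in S$. Polynomial separation for a pointed polyhedron, defined by inequalities of polynomial size, yields optimal vertices in polynomial time.

For $X,Y\subseteq E$ define
$$Q(X,Y)=\{z\in\mathbb R^E:\ z(S)\le\tilde f(S)\ \ (S\in\mathcal A(X)),\quad z(S)\le\tilde g(S)\ \ (S\in\mathcal A(Y))\}.$$

**Lemma 4.** *If $X\cup Y=E$, then there is an integral $x\in\mathbb P_+(f)\cap\mathbb P_+(g)$ with*
$$c\cdot x=\max\{h\cdot z: z\in Q(X,Y)\}.$$
*It can be found in polynomial time.*

*Proof.* The polyhedron $Q(X,Y)$ is non-empty. It is pointed, because its constraints include a maximal chain of ideals.

Let $\ell(e)$ be the largest number of arcs on a path from $e$ to $\top$. Both $h$ and $\ell$ are non-negative combinations of incidence vectors of ideals, so both are bounded above on $Q(X,Y)$. Choose a vertex $z$ that maximizes $h\cdot z$ and, subject to this, $\ell\cdot z$. By the results just quoted, $z$ is integral and can be computed in polynomial time.

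We claim that $z(D(t))\ge0$ for every $t\in E$. Suppose that $z(D(t))<0$. By symmetry we may assume $t\in Y$.

Call $S\in\mathcal A(X)$ *$f$-tight* if $z(S)=\tilde f(S)$, and define $g$-tight members of $\mathcal A(Y)$ likewise. If $t\in S$ and both $S$ and $S\setminus D(t)$ lie in $\mathcal A(X)$, then $d(t)\notin S$, and (3) gives
$$z(S)<z(S\setminus D(t))\le\tilde f(S\setminus D(t))\le\tilde f(S). \tag{6}$$
The same holds for $\tilde g$ and $\mathcal A(Y)$.

Suppose that $S\in\mathcal A(X)$ contains $t$ but no upper neighbour of $t$. By (D1), $d(t)\notin S$ and $S\setminus D(t)\in\mathcal A(X)$. By (6), $S$ is not $f$-tight. The $f$-tight sets are closed under intersection. Hence there is an arc $(t,v)$ such that every $f$-tight set containing $t$ contains $v$. (If no $f$-tight set contains $t$, any arc with tail $t$ will do.)

Next suppose that $S\in\mathcal A(Y)$ contains $t$ but not $d(t)$. Since $t\in Y$, (D1) gives $S\setminus D(t)\in\mathcal A(Y)$, so $S$ is not $g$-tight. Thus every $g$-tight set containing $t$ contains $d(t)$. By (D1) it also contains $v$.

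Now increase $z_t$ by 1, and decrease $z_v$ by 1 if $v\ne\top$. No tight sum increases and all slacks are integers, so the new vector lies in $Q(X,Y)$. The value $h\cdot z$ does not decrease, and $\ell\cdot z$ increases. This contradiction proves the claim.

For each $e$, take a heaviest path from $e$ to $\top$, and let $C_e$ consist of its vertices before $d(e)$. Then $c(C_e)=h(e)-h(d(e))$. With $\chi$ denoting incidence vectors, put
$$x=\sum_{e\in E}z(D(e))\,\chi_{C_e}.$$
This vector is non-negative and integral, and $c\cdot x=h\cdot z$ by (D2).

Let $A\in\mathcal A$. The chain $C_e$ meets $A^+$ at most once, and it does so only if $e\in A$ and $d(e)\notin A$. Hence
$$x(A^+)\le\sum_{e\in A,\ d(e)\notin A}z(D(e))=z(A)\le\min\{f(A),g(A)\}.\qquad ◇$$

We now pair off two flows $\varphi\in\Phi(f)$ and $\psi\in\Phi(g)$. A *routing* is a function $\omega\ge0$ on the arcs with $\omega[u]=1$ for all $u\in E$. It *fits* $\varphi$ if $\varphi(u,v)=\varphi[u]\,\omega(u,v)$ on all arcs. Every non-negative flow has a fitting routing.

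Given routings $\omega,\omega'$, define the *surplus* $s\in\mathbb R^E$ recursively along a linear extension by
$$s_e=\partial\varphi_e-\partial\psi_e+\sum_{u}\bigl(r_u\,\omega(u,e)-b_u\,\omega'(u,e)\bigr), \tag{7}$$
where $r_u=\max\{s_u,0\}$ and $b_u=\max\{-s_u,0\}$. These are the amounts of unpaired red and blue flow that leave $u$.

**Lemma 5.** *Let $\omega$ fit $\varphi\in\Phi(f)$ and let $\omega'$ fit $\psi\in\Phi(g)$. Put $X=\{e:s_e\le0\}$ and $Y=\{e:s_e\ge0\}$. Then some $z\in Q(X,Y)$ satisfies*
$$\sum_{e\in X}c_e\varphi[e]\le h\cdot z\qquad\text{and}\qquad\sum_{e\in Y}c_e\psi[e]\le h\cdot z.$$

*Proof.* Put $\lambda(u,v)=r_u\omega(u,v)$ and $\mu(u,v)=b_u\omega'(u,v)$. Equation (7) says that $\partial\lambda-\partial\mu=\partial\varphi-\partial\psi$. We may therefore define
$$z=\partial(\varphi-\lambda)=\partial(\psi-\mu).$$

The flow $\lambda\ge0$ vanishes on arcs with tail in $X$. In particular it vanishes on all arcs entering a set $S\in\mathcal A(X)$. Hence $z(S)\le\partial\varphi(S)\le\tilde f(S)$ for these sets. The same argument for $\mu$ shows that $z\in Q(X,Y)$.

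If $e\in X$, then by (D1) $\lambda$ vanishes on all arcs leaving $D(e)$. Hence $z(D(e))\ge\partial\varphi(D(e))\ge0$. For $e\in Y$, use $\mu$ and $\psi$ instead. Thus $z(D(e))\ge0$ for all $e$.

Start a random path at $u$, with transition probabilities $\omega$, and let $w(u)$ be its expected total $c_X$-weight. Then $w(\top)=0$ and
$$w(u)-\sum_v\omega(u,v)w(v)=(c_X)_u.$$
Since $r_u=0$ on $X$, we get
$$w\cdot z=\sum_{(u,v)}(\varphi[u]-r_u)\,\omega(u,v)\,(w(u)-w(v))=\sum_{u\in X}c_u\varphi[u].$$

The random path from $e$ always passes through $d(e)$. So $w(e)-w(d(e))$ is the expected $c_X$-weight of its part before $d(e)$, which is at most $h(e)-h(d(e))$. Since $z(D(e))\ge0$, (D2) gives $w\cdot z\le h\cdot z$. This is the first inequality, and the second follows in the same way. ◇

**Theorem 1.** *Let $f,g$ be rank functions (integer-valued, submodular and monotone) on an arbitrary finite order, and let $c\ge0$.*

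*(a) There is a partition $E=E_1\cup E_2$ with $\hat f(c_{E_1})\le\nu$ and $\hat g(c_{E_2})\le\nu$. In particular,*
$$\nu\le\nu^*\le\tau\le2\nu.$$

*(b) For rational $c$, an integral $x\in\mathbb P_+(f)\cap\mathbb P_+(g)$ with $c\cdot x\ge\nu^*/2$ can be found in polynomial time from value oracles for $f$ and $g$.*

*Proof.* (a) For $\theta\in[-1,1]^E$ put
$$c^1_e(\theta)=c_e\min\{1,1-\theta_e\},\qquad c^2_e(\theta)=c_e\min\{1,1+\theta_e\}.$$
Let $\Omega$ be the polytope of routings, and consider the compact convex set
$$[-1,1]^E\times\Phi(f)\times\Phi(g)\times\Omega\times\Omega.$$
Formula (7) defines a continuous function $s$ on this set, whether or not the routings fit. To a point $(\theta,\varphi,\psi,\omega,\omega')$ assign the product of the following five sets:

1. the maximizers of $\bar\theta\mapsto s\cdot\bar\theta$ on $[-1,1]^E$;
2. the maximizers of $\bar\varphi\mapsto\sum_e c^1_e(\theta)\bar\varphi[e]$ on $\Phi(f)$;
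3. the maximizers of $\bar\psi\mapsto\sum_e c^2_e(\theta)\bar\psi[e]$ on $\Phi(g)$;
4. the routings that fit $\varphi$;
5. the routings that fit $\psi$.

This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem [8] it has a fixed point.

At the fixed point, define $X,Y$ as in Lemma 5. If $e\notin X$, then $s_e>0$, so $\theta_e=1$ and $c^1_e(\theta)=0$. Lemmas 3, 5 and 4 now give
$$\hat f(c^1(\theta))=\sum_ec^1_e(\theta)\varphi[e]\le\sum_{e\in X}c_e\varphi[e]\le\max_{z\in Q(X,Y)}h\cdot z\le\nu.$$
In the same way, $\hat g(c^2(\theta))\le\nu$.

Put $E_1=\{e:\theta_e\le0\}$ and $E_2=E\setminus E_1$. Then $c_{E_1}\le c^1(\theta)$ and $c_{E_2}\le c^2(\theta)$, which proves (a).

(b) No fixed point is needed here. By Lemma 3,
$$\nu^*=\max\{c\cdot y:\ \varphi\in\Phi(f),\ \psi\in\Phi(g),\ 0\le y_e\le\min\{\varphi[e],\psi[e]\}\text{ for all }e\}.$$
Separation for this program reduces to submodular minimization on $\mathcal D$. By Lemma 2 it can be solved in polynomial time.

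Choose fitting routings for an optimal solution, and compute $s$, $X$ and $Y$. The numbers in (7) have polynomial size, since $s$ solves a triangular linear system whose coefficients are taken from $\omega$ and $\omega'$. Let $x$ be the vector from Lemma 4. Then Lemma 5 gives
$$\nu^*\le\sum_{e\in X}c_e\varphi[e]+\sum_{e\in Y}c_e\psi[e]\le2\,c\cdot x.\qquad ◇$$

Part (a) resembles the theorem of Tardos [16] on transversals of 2-intervals, whose proofs in [16, 7] are also topological. The pairing in (7) was suggested by the coupling of Markov chains. Edmonds' theorem is applied to the boundary of a flow in [1] as well.

**Remark.** If $P$ is a rooted forest, then $\mathcal D=\mathcal A$. Every feasible $y$ of (1) then defines a point $z\in Q(X,Y)$ by $z(D(e))=y_e$, and $h\cdot z=c\cdot y$. So Lemma 4 recovers the equality $\nu=\nu^*$ of Faigle and Kern. The proof of Theorem 1 does not cover three or more rank functions, or the weaker notion of submodularity in [12]. ◇

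**Remark.** Condition (2) cannot be dropped. Let $m\ge2$, and let $P$ consist of the two-element chains $e_{ij}<e'_{ij}$ for $1\le i,j\le m$. The function
$$f(A)=\min\{1,|A|\}+|\{(i,j):\ j<m,\ e_{i,j+1}\in A,\ e'_{ij}\notin A\}|$$
is submodular. Define $g$ by exchanging rows and columns. Give each $e_{ij}$ weight 1 and each $e'_{ij}$ weight 0.

If $A^+$ contains two unprimed elements of one row, that row contributes to the second term of $f(A)$. The same holds for columns and $g$. Hence $x=c/m$ is feasible, and $\nu^*\ge m$.

On the other hand, two unprimed elements in different rows are maximal in a common ideal with $f(A)=1$: add all earlier chains of their two rows. Again the same holds for columns and $g$. Hence $\nu\le1$. ◇

Theorem 1 also gives an approximate form of total dual integrality.

**Corollary 1.** *Let $f,g$ be rank functions. If $y\in\mathbb P_+(f)\cap\mathbb P_+(g)$, then $y/2$ is a convex combination of integral points of this intersection. For integral $c\ge0$, the dual of (1) has an integral feasible solution of value at most $2\nu$.*

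*Proof.* The convex hull of the integral points is closed downwards in $\mathbb R^E_+$. So the first statement follows from $\nu^*\le2\nu$ for all $c\ge0$. For the second, combine the multipliers $\eta_i$ in (5) for $(f,c_{E_1})$ with those for $(g,c_{E_2})$. ◇

## 5. SHARPNESS OF THE FACTOR 2

The lower bounds use only rank functions of the form
$$f(A)=|A\cap R_1|,\qquad g(A)=|A\cap R_2|,\qquad R_1,R_2\subseteq E. \tag{8}$$
These are monotone, because $A^+\subseteq B^+$ implies $A\subseteq B$.

**Lemma 6.** *Let $P$ be the reachability order of an acyclic digraph $\Gamma$, and let $f(A)=|A\cap R|$. An integral $x\ge0$ lies in $\mathbb P_+(f)$ if and only if there are directed paths, one starting at each element of $R$, such that each $e$ lies on at least $x_e$ of them.*

*Proof.* A path meets $A^+$ at most once, and only if it starts in $A$. This proves sufficiency.

Conversely, take $x_e$ copies of each $e$. As the predecessor of a copy of $e$, allow any copy of an element $u<e$, or any $u\in R$ with $u\le e$. (The members of $R$ are counted separately from the copies.) A set of copies generating the ideal $A$ has at most $x(A)$ members. It has
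$$x(A\setminus A^+)+|A\cap R|\ge x(A)$$
possible predecessors. By Hall's theorem, all copies can be given distinct predecessors. This arranges them into chains starting at distinct elements of $R$, and these chains extend to paths. ◇

A *unique game* $\mathcal G$ with $q$ labels is a bipartite multigraph with sides $V_1,V_2$ and edge set $K$, together with a permutation $\pi_k$ of $[q]=\{1,\dots,q\}$ for each edge $k$. A labelling $a:V_1\cup V_2\to[q]$ satisfies $k=(u,v)$ if $\pi_k(a(u))=a(v)$. The largest fraction of edges satisfied by one labelling is $\operatorname{val}(\mathcal G)$.

We turn a game into an instance of (1). The use of random copies to obtain bounded degrees goes back to Trevisan [17].

**Bundles and crossings.** Fix positive integers $m$ and $M$, and put $N=M|K|$. Take an $m\times m$ array of cells. Each row has $N$ *bundles*, of which $M\deg(u)$ have type $u$, for each $u\in V_1$. Each column likewise has $N$ bundles, with types in $V_2$.

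A *crossing* in cell $(i,j)$ is a triple $(k,\beta,\beta')$. Here $k=(u,v)\in K$, $\beta$ is a bundle of type $u$ in row $i$, and $\beta'$ is a bundle of type $v$ in column $j$. A sequence of $N$ crossings in this cell is *admissible* if it uses each edge $M$ times and each bundle of row $i$ and column $j$ once. Choose a uniformly random admissible sequence independently for every cell. This can be done with random permutations.

**The order.** Each bundle $\beta$ consists of $q$ *lines* $(\beta,a)$, $a\in[q]$. The digraph $\Gamma$ has three kinds of vertices.

- Each chosen crossing $(k,\beta,\beta')$ has $q$ *inner elements* of weight 1. The $a$-th lies on the two lines $(\beta,a)$ and $(\beta',\pi_k(a))$.
- Each line has its own *end*. Its weight is $i$ for a line in row $i$, and $j$ for a line in column $j$.
- Each bundle has a *source* of weight 0.

Every line has $m$ inner elements. Make it a directed path from the source of its bundle, through these elements, to its end. Row lines run in order of decreasing column index, and column lines in order of decreasing row index. The resulting digraph is acyclic, since $i+j$ decreases along arcs between inner elements. Let $P$ be its reachability order.

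Let $R_1$ consist of the sources of the row bundles and the ends of the column lines. Let $R_2$ consist of the sources of the column bundles and the ends of the row lines. Define $f,g$ by (8).

For a set $W$ of inner elements, let $L(W)$ be the graph on the lines that has one edge for each element of $W$, joining its two lines. Put $\Delta=m4^m$.

**Lemma 7.** *There are $\delta=\delta(m)>0$ and $M=M(m,q)$ such that, if $\operatorname{val}(\mathcal G)\le\delta$, the following holds with probability at least $2/3$:*

$(*)$ *If $W$ meets at most $\Delta$ lines of each bundle, then $L(W)$ can be made a forest by deleting at most $N/\Delta$ edges.*

*Proof.* There are $J=m^2N$ crossings. Order them cell by cell, and within a cell as in the chosen sequence.

*Step 1: short cycles.* The crossings are the edges of an $m$-regular graph on the bundles. Call a bundle *bad* if some non-backtracking walk of length at most $q$ starting there repeats a bundle.

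Exploring these walks from a given bundle exposes at most $\Lambda=m+\dots+m^q$ crossings. Given its type, each newly exposed partner is uniform among at least $M-\Lambda$ bundles. If every such partner is a new bundle, the starting bundle is not bad. So a bundle is bad with probability at most $\Lambda^2/(M-\Lambda)$.

By Markov's inequality we can choose $M=M(m,q)$ so that, with probability at least $5/6$, at most $N/(2\Delta^2)$ crossings have a bad row bundle.

*Step 2: independent crossings.* Consider a second model, in which all crossings are drawn independently in their cells. First $k$ is drawn uniformly, and then $\beta,\beta'$ are drawn uniformly among the bundles of the required types.

All admissible sequences are equally likely in this model. The probability that a cell receives one is at least $\exp(-3N)$. Indeed, the edge counts are right with probability
$$\frac{N!}{(M!)^{|K|}\,|K|^N}\ge\frac{N!}{N^N}\ge\exp(-N).$$
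Given this, the bundles on each of the two sides are distinct with probability at least $\exp(-N)$, since $a!/a^a\ge\exp(-a)$. Thus any event is at most $\exp(3J)$ times as likely in the original model as in the independent one.

*Step 3: scripts.* Give each bundle $\Delta$ *slots*. A *script* specifies

- a subset of $[\Delta]\times[\Delta]$ for each of the $J$ positions, and
- at most $2mN\Delta/q$ slots, called *seeds*, each with a label in $[q]$.

The number of scripts is at most
$$2^{\Delta^2J}\,2^{2mN\Delta}\,q^{2mN\Delta/q}\le2^{5\Delta^2J}.$$
This bound does not depend on $q$.

Fix a script and reveal the crossings in order. When $(k,\beta,\beta')$ is revealed, join the pairs of slots of $\beta$ and $\beta'$ that the script specifies for this position. Attach $\pi_k$ to these new edges. At any time, a slot connected to a seed is given a label by transporting a seed label along a path, with the seed and path chosen by a fixed rule.

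Call a crossing $(k,\beta,\beta')$ a *hit* if, just before it is revealed, $\beta$ has a slot with some label $a$ and $\beta'$ has a slot with label $\pi_k(a)$.

In the independent model, the probability of a hit, given the past, is at most $\Delta^2\delta$. To see this, fix one slot number for each side. Label every vertex of the game by reading that slot in a random bundle of its type in the current row or column. Use an arbitrary label if the slot has none. This random labelling satisfies an expected fraction at most $\delta$ of the edges. Now sum over the $\Delta^2$ pairs of slot numbers.

Let $\Delta^2\delta\le1$. In the original model, the probability that some script has more than $N/(2\Delta^2)$ hits is then at most
$$\exp(3J)\cdot2^{5\Delta^2J}\cdot2^J\cdot(\Delta^2\delta)^{N/(2\Delta^2)}.$$
Since $J=m^2N$, this is at most $1/6$ for a suitable $\delta$ depending only on $m$.

*Step 4: conclusion.* With probability at least $2/3$, the bounds of Steps 1 and 3 both hold. Assume that they do, and let $W$ be as in $(*)$.

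Place the lines meeting $W$ in distinct slots of their bundles, and build $L(W)$ crossing by crossing. Whenever a component with more than $q$ vertices has no seed yet, make one of its slots a seed, with the true label of its line. The components receiving seeds in this way are pairwise disjoint, so there are at most $2mN\Delta/q$ seeds. We obtain a script under which, at every time, all slots in components with more than $q$ vertices carry their true labels.

Suppose that a crossing $\kappa=(k,\beta,\beta')$ creates a new cycle and that $\beta$ is not bad. The edges added at $\kappa$ form a matching. Removing them from the cycle leaves paths of positive length whose end vertices are lines of $\beta$ or $\beta'$. Each such path projects to a non-backtracking walk on the bundles that avoids $\kappa$.

If one of these paths had length less than $q$, its projection, with $\kappa$ added at one end if necessary, would show that $\beta$ is bad. So both ends of a new edge on the cycle already lay in components with more than $q$ vertices. They carried their true labels, and therefore $\kappa$ is a hit.

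Hence at most $N/\Delta^2$ crossings create a new cycle. Each adds at most $\Delta$ edges, and deleting all these edges leaves a forest. ◇

**Lemma 8.** *The instance constructed above always satisfies*
$$\nu^*\ge(2m^2+m)N,\qquad\nu\ge\bigl((1+\operatorname{val}(\mathcal G))m^2+m\bigr)N.$$
*If $(*)$ holds, then $\nu\le(m+1)(m+2)N$.*

*Proof.* Given a labelling of $\mathcal G$, let the path from each source follow the line with the label of its type. Use one-vertex paths at the ends. By Lemma 6, the following 0-1 vector is feasible: take the ends of all chosen lines, and all inner elements lying on two chosen lines. The ends have total weight $m(m+1)N$, and each crossing with a satisfied edge contributes 1. This gives the lower bound on $\nu$.

Averaging over uniformly random choices of lines, separately for $f$ and for $g$, shows that the vector with value $1/q$ on all inner elements and ends is feasible. This gives the lower bound on $\nu^*$.

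Now assume $(*)$, and let $x$ be integral and feasible. Apply Lemma 6 to $f$ and $g$, and prolong all paths until they reach ends. We obtain $mN$ *red* paths from the row sources and $mN$ *blue* paths from the column sources. Let $r(\cdot)$ and $b(\cdot)$ count the red and blue paths through a vertex or arc, and put $y=\min\{r,b\}$. Then $x_e\le y(e)$ at inner elements, $x_e\le r(e)$ at row ends, and $x_e\le b(e)$ at column ends.

Call an arc *inner* if it joins two inner elements. Consider a red path starting in row $i$. Each inner column arc on it lowers the row index by 1. If the path finishes at a row end, the weight of that end is the current row index. So its number of inner column arcs, plus the weight of its row end if it has one, is at most $i$. The symmetric statement holds for blue paths. Summing over all paths gives
$$\sum_{\alpha\text{ inner arc}}y(\alpha)+\sum_{e\text{ end}}c_ex_e\le m(m+1)N. \tag{9}$$

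Let $W$ be the set of inner elements on the paths. Going backwards from a crossing, there are two choices at each step, and a source is reached in fewer than $2m$ steps. So at most $4^m$ paths meet the elements of any one crossing. Hence $W$ meets at most $\Delta$ lines of each bundle.

By $(*)$ there is $W_0\subseteq W$ with $|W_0|\le N/\Delta$ such that $L(W\setminus W_0)$ is a forest. The undirected graph induced by $\Gamma$ on $W\setminus W_0$ is then a forest as well. Indeed, a cycle in it would have to change lines, and the elements where it does so would form a closed trail in $L(W\setminus W_0)$.

Choose a root in each tree of this forest. Restricted to $W\setminus W_0$, the red and blue paths fall into at most
$$2mN+\Delta|W_0|\le(2m+1)N$$
pieces. Every piece has a unique vertex closest to the root. At each of its other vertices $e$ it uses the arc $\alpha_e$ between $e$ and its parent. If $n_e$ pieces have $e$ as their closest vertex, then
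$$y(e)\le y(\alpha_e)+n_e,$$
where the first term is omitted at a root. The arcs $\alpha_e$ are distinct. Also $\sum_{e\in W_0}y(e)\le\Delta|W_0|\le N$. Therefore
$$\sum_{e\text{ inner element}}y(e)\le\sum_{\alpha\text{ inner arc}}y(\alpha)+(2m+2)N.$$
Together with (9), this yields $c\cdot x\le(m+1)(m+2)N$. ◇

For $0<\gamma<1$, let $\mathrm{UG}(\gamma)$ be the following statement: for every sufficiently small $\delta>0$ there is a $q$ such that it is NP-hard to distinguish unique games with $q$ labels and value at least $\gamma$ from those with value at most $\delta$.

The 2-to-2 Games Theorem, whose proof was completed by Khot, Minzer and Safra [10], gives $\mathrm{UG}(\gamma)$ for all $\gamma<1/2$. Khot's Unique Games Conjecture [9] asserts it for all $\gamma<1$. A proof of the conjecture is presented in the recent preprint [14]; we keep it as an explicit hypothesis.

**Theorem 2.** *Let $0<\varepsilon<1/2$, and consider explicitly given instances of (1) with rank functions (8) and non-negative integer weights.*

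*(a) There is such an instance with $\nu^*>(2-\varepsilon)\nu>0$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm approximates $\nu$ within a factor $3/2-\varepsilon$. If the Unique Games Conjecture holds, the same is true for the factor $2-\varepsilon$.*

*Proof.* (a) Take the game with two vertices and $q$ parallel edges, carrying the $q$ cyclic shifts of $[q]$. Its value is $1/q$. For $q\ge1/\delta(m)$, Lemmas 7 and 8 give an instance with
$$\frac{\nu^*}{\nu}\ge\frac{2m^2+m}{(m+1)(m+2)}.$$
The right side tends to 2 as $m\to\infty$.

(b) Assume $\mathrm{UG}(\gamma)$, and suppose that $\nu$ can be approximated within a constant factor $\xi<1+\gamma$. Choose $m$ so large that
$$(1+\gamma)m^2+m>\xi\,(m+1)(m+2).$$
Choose a sufficiently small $\delta\le\delta(m)$, take $q$ from $\mathrm{UG}(\gamma)$, and put $M=M(m,q)$. These are constants, so the construction runs in randomized polynomial time.

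If $\operatorname{val}(\mathcal G)\ge\gamma$, then always $\nu\ge((1+\gamma)m^2+m)N$. If $\operatorname{val}(\mathcal G)\le\delta$, then $\nu\le(m+1)(m+2)N$ with probability at least $2/3$. The approximation algorithm distinguishes these two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$. Both assertions follow by letting $\gamma$ tend to $1/2$ and to $1$, respectively. ◇

Theorems 1(a) and 2(a) together determine the integrality gap, with no complexity assumption.

**Corollary 2.** *The supremum of $\nu^*/\nu$ over all finite orders, all pairs of integer-valued monotone submodular rank functions, and all non-negative weights with $\nu>0$ is exactly 2.*

## REFERENCES

[1] A. Abdi, G. Cornuéjols and G. Zambelli. Arc connectivity and submodular flows in digraphs. arXiv:2310.19472, 2023.

[2] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

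[3] U. Faigle and W. Kern. Submodular linear programs on forests. *Mathematical Programming*, 72:195–206, 1996.

[4] U. Faigle and W. Kern. On the core of ordered submodular cost games. *Mathematical Programming*, 87:483–499, 2000.

[5] S. Fujishige. A note on Faigle and Kern's dual greedy polyhedra. *Mathematical Programming*, 88:217–220, 2000.

[6] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, second edition, 1993.

[7] T. Kaiser. Transversals of $d$-intervals. *Discrete & Computational Geometry*, 18:195–203, 1997.

[8] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

[9] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, pages 767–775, 2002.

[10] S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198:1–92, 2023.

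[11] U. Krüger. An extreme point theorem for ordered polymatroids on chain orders. *Séminaire Lotharingien de Combinatoire*, B36f, 1996.

[12] U. Krüger. Structural aspects of ordered polymatroids. *Discrete Applied Mathematics*, 99:125–148, 2000.

[13] T. Lengauer and R. E. Tarjan. A fast algorithm for finding dominators in a flowgraph. *ACM Transactions on Programming Languages and Systems*, 1:121–141, 1979.

[14] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[15] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] G. Tardos. Transversals of 2-intervals, a topological approach. *Combinatorica*, 15:123–134, 1995.

[17] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, pages 453–461, 2001.
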